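# Exact quantum-classical separation in sample complexity for hypersurface finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few quantum samples suffice to locate a sphere over a finite field, however large the dimension. This article asks how many are needed when the sphere is replaced by a hypersurface of unknown shape. For linear families of hypersurfaces over large prime fields, we prove that the answer is the number of points that determine a general member when each point comes with its tangent hyperplane. With one sample fewer the success probability tends to 0, and with one more it tends to 1. For all hypersurfaces of degree $d\ge3$ in $n\ge2$ variables, the bounded-error quantum sample complexity is exactly $\lceil\binom{n+d}{d}/n\rceil$, against $\binom{n+d}{d}-1$ classically. For quadrics it is exactly $n+1$. In both cases the advantage disappears if the samples are measured separately and nonadaptively.

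## 1 Introduction

A superposition over a geometric object can be much more informative than a random point on it. Li and Li [1] showed that the center of a sphere of known radius in $\mathbb F_p^n$ can be found from $O(\log p)$ quantum samples, whereas $\Omega(n)$ classical samples are necessary. Their algorithm focuses amplitude on the center, and so depends on knowing the shape in advance. In this article we ask what a quantum sample is worth when the shape itself is unknown.

Consider first a conic in the plane. Five points determine it. Three points are enough if we also know the tangent line at each of them. We will see that a conic takes exactly three quantum samples, and that this agreement is an instance of a general law.

Let $n\ge2$. Let $W$ be a $D$-dimensional space of polynomials in $n$ variables over $\mathbb F_p$ that has maximum degree $d$ and contains all polynomials of degree at most one. Let $K$ be the algebraic closure of $\mathbb F_p$, and let $W_K$ be the $K$-span of $W$. Call $f$ *admissible* if it has degree $d$ and is irreducible over $K$. Put
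$$V_f=\{y\in\mathbb F_p^n:f(y)=0\},\qquad s_f=|V_f|,\qquad |V_f\rangle=\frac1{\sqrt{s_f}}\sum_{y\in V_f}|y\rangle .$$
A classical sample is a uniform point of $V_f$. A quantum sample [2] is a copy of $|V_f\rangle$.

**Problem 1.** Given $W$, find an unknown admissible $f\in W$, up to a scalar, from as few samples as possible.

Throughout, the prime $p$ is large in terms of $n$ and $d$, and implied constants depend only on $n$ and $d$. Success probabilities are averaged over admissible $f$ unless stated otherwise. Section 2 shows that almost every $f$ is admissible and that the problem is well-defined.

For smooth points $x=(x_1,\dots,x_k)$ of the hypersurface $\bar V_f=\{y\in K^n:f(y)=0\}$, let
$$E(f,x)=\{g\in W_K:\ g(x_i)=0\text{ and }\nabla g(x_i)\in K\nabla f(x_i)\text{ for all }i\}.$$
We say that $x$ *pins* $f$ if $E(f,x)=Kf$, that is, if the points and their tangent hyperplanes determine the hypersurface. Let $\tau(f)$ be the least length of a tuple that pins $f$.

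Let $\gamma$ be the least number of points in $K^n$ for which no nonzero $g\in W_K$ vanishes, together with its gradient, at all of them. Our first result is the following.

**Theorem 1.** *Let $\tau=\max\{\gamma,\lceil (D-1)/n\rceil\}$.*

*(a) Every admissible $f$ has $\tau(f)\ge\tau$, with equality for all but an $O(1/p)$ fraction.*

*(b) There is a quantum algorithm that solves Problem 1 with probability $\Omega(1)$ from $\tau$ samples, and with probability $1-O(1/p)$ from $\tau+1$ samples. With fewer than $\tau$ samples, every quantum algorithm has success probability $O(1/p)$.*

*(c) Classically, $D-1$ samples give success probability $1-O(1/p)$, and fewer give $O(1/p)$.*

For spheres with unknown center and radius, $D=n+2$ and $\tau=2$, because two normal lines meet at the center. This gives a geometric reason why the bound in [1] does not depend on $n$.

For the family of all hypersurfaces of a given degree, we also settle whether the extra sample is needed.

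**Theorem 2.** *Let $W$ consist of all polynomials of degree at most $d$, so that $D=\binom{n+d}{d}$, and let*
$$k^*=\begin{cases}n+1,&d=2,\\ \lceil D/n\rceil,&d\ge3.\end{cases}$$
*Then $k^*$ quantum samples solve Problem 1 with probability $1-O(1/p)$. With fewer, the success probability is at most $1/2+O(1/p)$.*

| Hypersurface | Classical samples | Quantum samples |
|---|---|---|
| Conic | 5 | 3 |
| Quadric surface | 9 | 4 |
| Cubic surface | 19 | 7 |
| Quartic surface | 34 | 12 |
| Quadric in $\mathbb F_p^n$ | $n(n+3)/2$ | $n+1$ |

Over the reals, Liu [3] proposed using the curvelet transform to extract a point and an approximate normal direction from one quantum sample of a ball. Theorem 1 has no such explanation: the next result rules out a measurement of one sample that returns a point and its tangent hyperplane.

**Theorem 3.** *Suppose that $W$ contains all quadratic polynomials. An algorithm that measures at most $D-2$ quantum samples separately, with measurements chosen in advance, has success probability $O(p^{-1/D})$.*

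These results concern sample complexity. We make no claim about running time.

The closest earlier work is that of Childs, Schulman and Vazirani [4]. They used pairwise fidelities to identify almost every polynomial from polylogarithmically many superpositions over random level sets. Decker, Draisma and Wocjan [5] treated polynomial graphs by counting the fibers of polynomial maps. In Problem 1 a typical overlap has order $1/p$, so Montanaro's bound in terms of overlaps [6] gives about $D/2$ samples, a saving of only a factor of two. Our Lemma 2 refines that bound by inserting a test vector adapted to $f$.

Related results are known for phase states. Arunachalam, Bravyi, Dutt and Yoder [7] obtained the orders $\Theta(n^{d-1})$ and $\Theta(n^d)$ for learning Boolean phase states with entangled and separate measurements. Alrabiah, Arunachalam, Grewal and Wright [8] gave an entropic characterization for codeword phase states. Chang, Caro, Larocca and West [9] determined the count for stabilizer states up to an additive constant. Their entangled algorithms rely on ensembles that are orbits of an abelian group, a structure that the states $|V_f\rangle$ lack in general.

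The map $\phi$ used below and its connection with secant varieties come from work on interpolation with chosen queries [10, 11]. Our computation of its differential is Terracini's classical lemma. For the full space of polynomials, interpolation with general tangent data was settled by Alexander and Hirschowitz [12] and by Brambilla and Ottaviani [13]. Theorem 1(a) allows other spaces $W$, and its tangent data all come from one hypersurface.

## 2 Classical counts and lower bounds

We first count tangent hyperplanes, then classical samples, and finally prove the quantum lower bounds. We use three standard facts.

**Fact 1.**

1. A subset of $K^N$ of dimension at most $t$, defined by a first-order formula of bounded length with parameters in $K$, has $O(p^t)$ points in $\mathbb F_p^N$. This follows from quantifier elimination and [14, Lemma 1].
2. If $f$ is admissible, then $s_f=(1+O(p^{-1/2}))p^{n-1}$ [14].
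3. A general member of $W_K$ is admissible, by Bertini's theorem [15, Théorème 6.3].

Every set to which we apply part 1 has a description of length bounded in terms of $n$ and $d$. In particular, all but an $O(1/p)$ fraction of $W$ is admissible, and there are $M=(1+O(1/p))p^{D-1}$ possible answers.

If $f$ is admissible and $g\in W\setminus\mathbb F_pf$, then $f$ and $g$ are coprime. Hence
$$|V_f\cap V_g|/s_f=O(1/p),\tag{1}$$
and so $V_f$ determines $f$ up to a scalar.

Write $\nu(y)\in W_K^*$ for the functional $g\mapsto g(y)$, and $\partial_z\nu(y)$ for $g\mapsto z\cdot\nabla g(y)$. Together these are the *first-order functionals* at $y$. For $x\in(K^n)^k$ and $a\in K^k$, put
$$\phi(x,a)=\sum_{i=1}^k a_i\nu(x_i).$$
For $c\in K^k$ and $z\in(K^n)^k$, write $cz=(c_1z_1,\dots,c_kz_k)$. Finally, let $\omega=e^{2\pi i/p}$.

### 2.1 Counting tangent hyperplanes

Each point imposes $n$ linear conditions in the definition of $E(f,x)$. A pinning tuple therefore has $kn\ge D-1$. It also has $k\ge\gamma$, since a nonzero polynomial singular at all the $x_i$ lies in $E(f,x)\setminus Kf$. Thus $\tau(f)\ge\tau$. By Fact 1, the following lemma completes the proof of Theorem 1(a).

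**Lemma 1.** *A general $f\in W_K$ is pinned by some tuple of length $k=\tau$.*

*Proof.* The first-order functionals at one point span a space of dimension $n+1$. The functionals $\nu(y)$ span $W_K^*$, so adjoining the value at a general point enlarges any proper subspace. It follows that $\gamma\le D-n$. Also $\lceil(D-1)/n\rceil\le D-n$, because $D\ge n+1$. Therefore $k+n\le D$, and there is a nonempty open set of tuples $x$ such that:

- the first-order functionals at $x_1,\dots,x_k$ span $W_K^*$;
- for each $i$, the $k$ functionals $\nu(x_j)$ and the $n$ partial derivatives at $x_i$ are independent.

For such $x$, let $F_x$ be the space of $g\in W_K$ vanishing at all the $x_i$. Its dimension is $D-k$. By the first condition, the map $g\mapsto(\nabla g(x_i))_i$ identifies $F_x$ with a subspace of $(K^n)^k$. By the second, this subspace projects onto each block $K^n$.

Let $I$ be the set of pairs $(x,f)$ with $f\in F_x$ and all $\nabla f(x_i)\ne0$. It is a nonempty open subset of a vector bundle, so it is irreducible of dimension $kn+D-k$. For $g\in F_x$, define
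$$A_g:K^k\to (K^n)^k/F_x,\qquad c\mapsto cg .$$
For $(x,f)\in I$, the space $C=\ker A_f$ is isomorphic to $E(f,x)$. Let $I^0\subseteq I$ be the dense open subset on which $\dim C$ is smallest. We claim that this smallest dimension is 1.

Fix $(x,f)\in I^0$. Then $A_f$ has maximum rank in the linear space $\{A_g:g\in F_x\}$. By a standard argument [16],
$$A_g(\ker A_f)\subseteq\operatorname{im}A_f\qquad\text{for all }g\in F_x,$$
since otherwise $A_f+tA_g$ would have larger rank for general $t$. Consequently the space
$$H=F_x+\{cf:c\in K^k\},\qquad \dim H=D-\dim C,$$
is invariant under multiplication by every element of $C$.

Suppose that $\dim C\ge2$ on $I^0$. For $i\ne j$, the condition $C\not\subseteq\{c_i=c_j\}$ is open on $I^0$, because $A_f$ has constant rank there. It holds somewhere for some pair $(i,j)$. By permuting the points, it holds somewhere for each pair. Irreducibility gives a point of $I^0$ where it holds for all pairs, and there $C$ contains a vector $c$ with distinct entries.

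At this point $H$ is invariant under all polynomials in $c$, and hence under the projection to each block. Since $F_x$ projects onto each block, $H=(K^n)^k$. Then $kn=D-\dim C\le D-2$, a contradiction. This proves the claim.

Finally, the fibers of $I^0\to W_K$ have dimension at most $k(n-1)$. The image therefore has dimension $D$. ∎

### 2.2 Classical sample complexity

Consider the space of polynomials in $W$ that vanish on the samples seen so far. While it is larger than $\mathbb F_pf$, Eq. (1) shows that the next sample lowers its dimension with probability $1-O(1/p)$. Thus $D-1$ samples suffice.

Conversely, there are $p^{kn}$ tuples of $k$ points, and each has probability $O(p^{-k(n-1)})$ under every admissible $f$. The average success probability is therefore $O(p^k/M)$, which is $O(1/p)$ for $k\le D-2$. This proves Theorem 1(c).

### 2.3 Quantum lower bounds

If $M$ equally likely pure states lie in a subspace of dimension $N$, no measurement identifies them with probability greater than $N/M$ [17]. If $kn\le D-2$, we can take $N=p^{kn}$ and obtain the bound $O(1/p)$.

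Now let $k<\gamma$. The image of the differential of $\phi$ lies in the span of the first-order functionals at the $x_i$, so the differential is nowhere surjective. In characteristic zero, a polynomial map with this property has non-dense image. For maps of bounded size and degree this is a first-order statement, so it also holds for large $p$. Hence $\phi$ takes only $O(p^{D-1})$ values on $\mathbb F_p$-points.

Expanding each indicator $1[f(x_i)=0]$ in additive characters gives
$$|V_f\rangle^{\otimes k}\ \propto\ \sum_{w\in W^*}\omega^{w(f)}\,v_w,\qquad v_w=\sum_{(x,a):\,\phi(x,a)=w}|x\rangle .$$
The vectors $v_w$ do not depend on $f$, and $v_{\lambda w}=v_w$ for $\lambda\in\mathbb F_p^*$. They span a space of dimension $O(p^{D-2})$. This proves the lower bound in Theorem 1(b).

For Theorem 2 with $d=2$, the square of an affine form vanishing at $n$ given points is singular at all of them. So $\gamma\ge n+1$, and the preceding bound applies. For $d\ge3$, put $h=k^*-1$, so that $h\ge2$ and $hn\le D-1$. The states $|V_f\rangle^{\otimes h}$ lie in the symmetric subspace, so the success probability is at most
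$$\frac1M\binom{p^n+h-1}{h}\le\frac1{h!}+O(1/p).$$

## 3 Quantum algorithm

All the states $|V_g\rangle$ share a small component along the uniform superposition. We remove it when designing the measurement. For $g\in W$, define the vector $\eta_g$ with entries
$$\eta_g(y)=1[g(y)=0]-\frac1p=\frac1p\sum_{a\in\mathbb F_p^*}\omega^{ag(y)}.\tag{2}$$
Put
$$\xi_g=\eta_g^{\otimes k},\qquad R=\sum_{[g]}\xi_g\xi_g^\dagger,\qquad \mu_g=R^{-1/2}\xi_g .$$
Here $[g]$ runs over the nonzero elements of $W$ up to scalars, and the inverse is taken on the support of $R$. The algorithm applies the pretty good measurement [18] of the vectors $\xi_g$.

1. Take $k$ quantum samples $|V_f\rangle^{\otimes k}$.
2. Measure with the operators $\mu_g\mu_g^\dagger$, together with the projector onto $\ker R$ as a failure outcome.
3. Output the observed $[g]$.

Let $P_f$ be the success probability on input $f$. The following guarantee holds for each hypersurface individually.

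**Theorem 4.** *Let $f$ be any admissible polynomial, and let $k\le D$. If $k\ge\tau(f)$, then $P_f=\Omega(1)$. If $k>\tau(f)$, then $P_f=1-O(1/p)$.*

Together with Theorem 1(a), this gives the upper bounds in Theorem 1(b).

### 3.1 A lower bound on the success probability

The analysis may discard degenerate tuples in a way that depends on $f$, although the measurement does not. For a nonempty set $G\subseteq V_f^k$, let $\pi$ be the distribution of $\phi(x,a)$ for uniform $x\in G$ and $a\in(\mathbb F_p^*)^k$. Write $\hat\pi(g)=\sum_w\pi(w)\omega^{w(g)}$, and set
$$\theta=\frac{|G|}{s_f^k},\qquad \kappa=p^{D-1}\sum_w\pi(w)^2=\frac1p\sum_{g\in W}|\hat\pi(g)|^2 .\tag{3}$$
The last equality is Parseval's identity. The multiples of $f$ contribute exactly 1 to $\kappa$, so $\kappa\ge1$.

**Lemma 2.** *For every admissible $f$ and every such $G$,*
$$\sqrt{1-P_f}\le\sqrt{1-\theta/\kappa}+O(p^{-1/2}).$$

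*Proof.* Let $t=|G|^{-1/2}\sum_{x\in G}|x\rangle$. Since $\xi_f$ lies in the support of $R$, two applications of Cauchy–Schwarz give
$$|\langle t,\xi_f\rangle|^2\le\langle t,R^{1/2}t\rangle\,\langle\xi_f,R^{-1/2}\xi_f\rangle\le\langle t,Rt\rangle^{1/2}\,\langle\mu_f,\xi_f\rangle .$$
By Eq. (2), $\langle t,\xi_g\rangle=|G|^{1/2}(1-1/p)^k\hat\pi(g)$. Moreover, $\hat\pi(f)=1$ and $\sum_{[g]}|\hat\pi(g)|^2\le p\kappa/(p-1)$. With $e=s_f^{-k/2}\xi_f$, we obtain
$$|\langle\mu_f,e\rangle|^2\ge(1-1/p)^{2k+1}\,\theta/\kappa .$$

Direct calculation gives
$$\|s_f^{-1/2}\eta_f\|^2=1-\frac2p+\frac{p^{n-2}}{s_f},\qquad \big\|s_f^{-1/2}\eta_f-|V_f\rangle\big\|^2=\frac{p^{n-2}}{s_f}=O(1/p).\tag{4}$$
Hence $\|e\|^2=1+O(1/p)$, and $e$ is within distance $O(p^{-1/2})$ of $|V_f\rangle^{\otimes k}$.

The contraction $Q=(\mathrm{Id}-\mu_f\mu_f^\dagger)^{1/2}$ thus satisfies $\|Qe\|^2\le1-\theta/\kappa+O(1/p)$. Since $\|Q|V_f\rangle^{\otimes k}\|^2=1-P_f$, the triangle inequality finishes the proof. ∎

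### 3.2 Finishing the proof of Theorem 4

Let $k\ge\tau(f)$. Pinning is a maximal rank condition, so the pinning tuples form a nonempty open subset $\bar G$ of the irreducible variety $\bar V_f^k$. Let $G$ be its set of $\mathbb F_p$-points. Fact 1 gives $\theta=1-O(1/p)$.

Restrict $\phi$ to the smooth variety $\bar G\times(K^*)^k$, which has dimension $kn$. The image of its differential is spanned by the $\nu(x_i)$ and by the $\partial_z\nu(x_i)$ with $z\cdot\nabla f(x_i)=0$. The annihilator of this image is exactly $E(f,x)=Kf$.

The differential therefore has rank $D-1$ everywhere, and every fiber has dimension at most $kn-D+1$. By Fact 1,
$$\pi(w)=\frac{O(p^{kn-D+1})}{|G|(p-1)^k}=O(p^{1-D})\qquad\text{for all }w.$$
Thus $\kappa=O(1)$, and Lemma 2 gives $P_f=\Omega(1)$.

If $k>\tau(f)$, construct $G$ as above for $k-1$ points, and use $G\times V_f$. The extra point multiplies $\hat\pi(g)$ by
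$$\beta(g)=\frac{p\,|V_f\cap V_g|/s_f-1}{p-1}.\tag{5}$$
By Eq. (1), $\beta(g)=O(1/p)$ for $g\notin\mathbb F_pf$. Eq. (3) now gives $\kappa=1+O(p^{-2})$, and Lemma 2 gives $P_f=1-O(1/p)$. ∎

The same algorithm attains the bound in Theorem 2. The finer count needed for this is in Appendix A, and Theorem 3 is proved in Appendix B.

## 4 Conclusion

For linear families of hypersurfaces over large prime fields, quantum samples are as informative as the same number of points with tangent hyperplanes. This yields the exact sample complexity in every degree and every dimension $n\ge2$. It remains open whether the measurement can be implemented efficiently in general, and what replaces this law for nonlinear families and for varieties of higher codimension.

## References

[1] G. Li, L. Li, Unbounded quantum-classical separation in sample complexity for sphere center finding, arXiv:2401.14932.

[2] D. Aharonov, A. Ta-Shma, Adiabatic quantum state generation and statistical zero knowledge, STOC 2003.

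[3] Y.-K. Liu, Quantum algorithms using the curvelet transform, STOC 2009.

[4] A. M. Childs, L. J. Schulman, U. V. Vazirani, Quantum algorithms for hidden nonlinear structures, FOCS 2007.

[5] T. Decker, J. Draisma, P. Wocjan, Efficient quantum algorithm for identifying hidden polynomials, arXiv:0706.1219.

[6] A. Montanaro, On the distinguishability of random quantum states, Commun. Math. Phys. 273 (2007).

[7] S. Arunachalam, S. Bravyi, A. Dutt, T. J. Yoder, Optimal algorithms for learning quantum phase states, arXiv:2208.07851.

[8] O. Alrabiah, S. Arunachalam, S. Grewal, J. Wright, No low-degree tests for quantum states, arXiv:2608.00265.

[9] R. Chang, M. C. Caro, M. Larocca, M. West, Sample-optimal learning of stabilizer states, arXiv:2609.10974.

[10] A. M. Childs, W. van Dam, S.-H. Hung, I. E. Shparlinski, Optimal quantum algorithm for polynomial interpolation, arXiv:1509.09271.

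[11] J. Chen, A. M. Childs, S.-H. Hung, Quantum algorithm for multivariate polynomial interpolation, arXiv:1701.03990.

[12] J. Alexander, A. Hirschowitz, Polynomial interpolation in several variables, J. Algebraic Geom. 4 (1995).

[13] M. C. Brambilla, G. Ottaviani, On partial polynomial interpolation, arXiv:0705.4448.

[14] S. Lang, A. Weil, Number of points of varieties in finite fields, Amer. J. Math. 76 (1954).

[15] J.-P. Jouanolou, *Théorèmes de Bertini et applications*, Birkhäuser, 1983.

[16] H. Flanders, On spaces of linear transformations with bounded rank, J. London Math. Soc. 37 (1962).

[17] A. Nayak, Optimal lower bounds for quantum automata and random access codes, FOCS 1999.

[18] P. Hausladen, W. K. Wootters, A "pretty good" measurement for distinguishing quantum states, J. Mod. Opt. 41 (1994).

## Appendix A. The upper bound in Theorem 2

Let $k=k^*$. If $n=2$, then $2k\ge D$. Taking $G=V_f^k$ gives $\hat\pi=\beta^k$, with $\beta$ as in Eq. (5). Hence $\kappa=1+O(p^{D-1-2k})=1+O(1/p)$, and Lemma 2 applies.

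Assume from now on that $n\ge3$. Put $m=k(n+1)-D$, and define
$$U_x=\operatorname{span}\{\nu(x_1),\dots,\nu(x_k)\},\qquad Z_x=\Big\{z\in(K^n)^k:\sum_i\partial_{z_i}\nu(x_i)\in U_x\Big\}.$$
For $c\in K^k$, let $r_x(c)$ be the rank of the map $Z_x\to(K^n)^k/Z_x$ given by $z\mapsto cz$.

**Lemma 3.** *There is a nonempty open set $\mathcal U\subseteq(K^n)^k$, defined by rank conditions of bounded size, with the following properties. Write $\Omega=\mathcal U(\mathbb F_p)\times(\mathbb F_p^*)^k$.*

1. *For $x\in\mathcal U$, we have $\dim U_x=k$ and $\dim Z_x=m$.*
2. *For $x\in\mathcal U$ and $\ell\ge0$, the nonconstant vectors $c$ with $r_x(c)\le\ell$ form a set of dimension at most $\ell$.*
3. *If $N(w)$ counts the $(x,a)\in\Omega$ with $\phi(x,a)=w$, then $\sum_wN(w)^2\le(1+O(1/p))p^{D+2m}$.*

### A.1 Deducing the upper bound

Let $\Phi(x,a,b)=(\phi(x,a),\phi(x,b))$. Let $Y$ be the number of ordered pairs in $\Omega\times\mathbb F_p^k$ with the same image under $\Phi$. We claim that
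$$Y\le(1+O(1/p))p^{D+2m+1}.\tag{6}$$
In such a pair $(x,a,b),(x',a',b')$, property 1 shows that $b=\lambda a$ if and only if $b'=\lambda a'$. These pairs contribute $p\sum_wN(w)^2$, which property 3 bounds as required.

In every other pair, the entrywise quotients $c=b/a$ and $c'=b'/a'$ are nonconstant. At the cost of a factor of two, assume $\ell:=r_x(c)\le r_{x'}(c')$. For fixed $\ell$, property 2 leaves $O(p^{k(n+1)+\ell})$ choices of $(x,a,b)$.

A vector $(\dot x,\dot a,\dot b)$ in the kernel of the differential of $\Phi$ at $(x',a',b')$ is determined by $z=a'\dot x$, and both $z$ and $c'z$ must lie in $Z_{x'}$. This kernel has dimension $m-r_{x'}(c')\le m-\ell$. The possible $(x',a',b')$ therefore lie in a set of dimension at most $m-\ell$, and there are $O(p^{m-\ell})$ of them. Summing over $0\le\ell\le m$ gives $O(p^{k(n+1)+m})=O(p^{D+2m})$ pairs, which proves Eq. (6).

For nonzero $f\in W$, take $G_f=\mathcal U\cap V_f^k$, with parameters $\theta_f$ and $\kappa_f$ as in Eq. (3). Let $N_f(w)$ count the $(x,a)\in G_f\times(\mathbb F_p^*)^k$ with $\phi(x,a)=w$. Put $A_f=\sum_wN_f(w)$ and $B_f=\sum_wN_f(w)^2$. Then
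$$\sum_{f\ne0}A_f=|\Omega|(p^{D-k}-1)=(1-O(1/p))p^{kn+D}.$$
If $j=\dim(U_x\cap U_{x'})$, then $p^{D-2k+j}$ polynomials vanish on both tuples, and $p^j$ pairs $(b,b')$ satisfy $\phi(x,b)=\phi(x',b')$. Hence
$$\sum_{f\ne0}B_f\le p^{D-2k}Y\le(1+O(1/p))p^{2kn+1}.$$
Summing over the nonzero $f$ with $G_f\ne\emptyset$, Cauchy–Schwarz gives
$$\sum_f\frac1{\kappa_f}=p^{1-D}\sum_f\frac{A_f^2}{B_f}\ge(1-O(1/p))p^D.$$
Each term is at most 1. So $1-1/\kappa_f$ has average $O(1/p)$ over admissible $f$, where we set $1/\kappa_f=0$ if $G_f$ is empty.

The dimension count at the end of Lemma 1 shows that $\mathcal U$ meets $\bar V_f^k$ for general $f$. By Fact 1, $\theta_f=1-O(1/p)$ for all but an $O(1/p)$ fraction of admissible $f$. Lemma 2 gives
$$1-P_f\le2(1-\theta_f)+2(1-1/\kappa_f)+O(1/p),$$
and averaging proves Theorem 2. ∎

### A.2 Proof of Lemma 3

**Case I: $d=2$.** Here $k=n+1$ and $m=\binom k2$. Let $\mathcal U$ consist of the affinely independent tuples, and let $b_1,\dots,b_k$ be the barycentric coordinates of $x\in\mathcal U$. The quadratics vanishing on $x$ are spanned by the products $b_ib_j$ with $i<j$.

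Use $z_{ij}=z_i\cdot\nabla b_j$, for $j\ne i$, as coordinates on the block $z_i$. Then $Z_x$ is defined by the equations $z_{ij}+z_{ji}=0$. This gives property 1, and also
$$r_x(c)=\#\{i<j:c_i\ne c_j\}.$$
Since $k\ge3$, a vector with $t\ge2$ distinct entries has $r_x(c)\ge t$. Property 2 follows.

For property 3, identify $\phi(x,a)$ with the invertible symmetric matrix $X\operatorname{diag}(a)X^{T}$, where $X$ has columns $(1,x_i)$. Fix such a matrix $w$, and count all pairs $(X,a)\in\mathrm{GL}_k(\mathbb F_p)\times(\mathbb F_p^*)^k$ that give $w$.

Taking determinants leaves at most $(p-1)^k/2$ choices of $a$. Each has at most $|\mathrm O(w)|=(2+O(1/p))p^m$ choices of $X$, where $\mathrm O(w)$ is the orthogonal group. On the other hand, rescaling columns turns each $(x,a)$ counted by $N(w)$ into $(p-1)^k$ such pairs, all distinct. Hence $N(w)\le(1+O(1/p))p^m$.

**Case II: $d\ge3$.** Here $k=\lceil D/n\rceil$, so $n+1\le k\le D/2$ and $m\ge k$.

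The Alexander–Hirschowitz theorem [12] states that, over $\mathbb C$, the first-order functionals at $s$ general points span a space of dimension $\min\{D,s(n+1)\}$. For $n,d\ge3$ the only exceptions are
$$(n,d,s)=(3,4,9),\ (4,3,7),\ (4,4,14),$$
where the dimension is $D-1$. These ranks are determined by minors with integer coefficients, so the same holds over $K$ for large $p$.

Let $\mathcal U$ be defined by two conditions:

- For each $T\subseteq\{1,\dots,k\}$, the space $U_x$ and the first-order functionals at the $x_i$ with $i\in T$ span a space of dimension $\min\{D,k+n|T|\}$.
- The first-order functionals at $x_1,\dots,x_{k-1}$ span $W_K^*$.

In the exceptional cases $k=12,9,18$ respectively, so $s<k-1$. The first condition holds for general $x$ because each further general value $\nu(x_i)$ enlarges a proper subspace. The second holds because $(k-1)(n+1)\ge kn\ge D$.

The first condition gives property 1. It also shows that the elements of $Z_x$ vanishing on $s$ prescribed blocks form a space of dimension $(m-ns)_+$, where $t_+=\max\{t,0\}$.

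For property 2, suppose that $c$ has exactly $s$ zero entries. Multiplication by $c$ sends $\{z\in Z_x:cz\in Z_x\}$ to elements of $Z_x$ vanishing on those $s$ blocks. Its kernel consists of elements vanishing on the other blocks. Hence
$$m-r_x(c)\le(m-ns)_++(m-n(k-s))_+ .$$
Since $m\ge k$ and $nk-m=D-k\ge k$, this gives
$$r_x(c)\ge\min\{k,\ ns,\ n(k-s)\}.\tag{7}$$

We may assume $\ell<k$. Put $u=\lfloor\ell/n\rfloor$ and $\Gamma=\{c:r_x(c)\le\ell\}$. The set $\Gamma$ is a closed cone, invariant under adding constant vectors. Let $\Lambda$ be the subspace defined by
$$c_1=\dots=c_{u+1}=0,\qquad \sum_{i=1}^k i^jc_i=0\quad(0\le j<u).$$
A nonzero vector in $\Lambda$ has more than $u$ zero entries. By the Vandermonde determinant, it also has more than $u$ nonzero entries. Eq. (7) therefore gives $\Gamma\cap\Lambda=\{0\}$, and so $\dim\Gamma\le2u+1$.

If $u\ge1$, then $2u+1\le nu\le\ell$. If $u=0$ and $c\in\Gamma$, then $c-c_1(1,\dots,1)\in\Gamma\cap\Lambda$, so $c$ is constant. This proves property 2.

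For property 3, let $N_0(w)$ count the representations $w=\sum_{i<k}a_i\nu(x_i)$ with nonzero weights and with points satisfying the second condition. The differential is surjective at each of them, so $N_0(w)=O(p^{m-n-1})$.

Let $N_1\ge N$ be the count obtained by adding an arbitrary last term $a_k\nu(x_k)$ with $a_k\ne0$. Its total mass is at most $p^{D+m}$. At $g\ne0$, its Fourier coefficient is that of $N_0$ times $ps_g-p^n=O(p^n)$. Parseval's identity gives
$$\sum_wN_1(w)^2\le p^{D+2m}+O(p^{2n})\sum_wN_0(w)^2=(1+O(p^{-2}))p^{D+2m}.\qquad∎$$

## Appendix B. Proof of Theorem 3

As in [7], we bound the second moment of the outcome probabilities. We first show that every unit vector $u$ satisfies
$$\mathbb E_{f\in W}|\langle u,\eta_f\rangle|^4=O(1/p).\tag{8}$$
Since $W$ contains all products of two affine forms, the values of a uniform $f$ at any three distinct points are independent. The same holds for four distinct points that are not collinear.

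Expand Eq. (8) as a sum over $y_1,\dots,y_4$. Each $\eta_f(y)$ has mean zero, so only three kinds of terms survive.

- Four equal points contribute $O(1/p)$.
- Two pairs of equal points contribute $O(p^{-2})$.
- For four distinct collinear points, the $\nu(y_i)$ satisfy at most one linear relation up to scalars. By Eq. (2), $|\mathbb E\prod_i\eta_f(y_i)|\le p^{-3}$.

In the last case, use $2\prod_i|u(y_i)|\le|u(y_1)u(y_2)|^2+|u(y_3)u(y_4)|^2$. Two distinct points extend to a collinear quadruple in at most $p^2$ ways, so these terms contribute at most $1/p$. This proves Eq. (8), which then also holds for the average over admissible $f$.

Refine the measurement on one sample into operators $p^n\lambda_ju_ju_j^\dagger$, with unit vectors $u_j$ and $\sum_j\lambda_j=1$. Let $q_f(j)$ be the probability of outcome $j$, and put $L_f(j)=p|\langle u_j,\eta_f\rangle|^2$. By Eq. (4) and Fact 1,
$$\sum_j|q_f(j)-\lambda_jL_f(j)|=O(p^{-1/2}).$$
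Eq. (8) gives $\mathbb E_fL_f(j)^2=O(p)$. With $T=p^{1+1/D}$, the inequality $(L-T)_+\le L^2/T$ yields
$$\mathbb E_f\sum_j\big(q_f(j)-T\lambda_j\big)_+=O(p^{-1/D}).$$

For each of the $h\le D-2$ samples, replace $q_f(j)$ by $\min\{q_f(j),T\lambda_j\}$. This removes average mass $O(p^{-1/D})$ from the joint distribution of outcomes. What remains is at most $T^h$ times a probability distribution independent of $f$. The success probability of any decision rule is therefore at most
$$O(p^{-1/D})+T^h/M=O(p^{-1/D}).\qquad∎$$
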